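# Sharp bounds on the nonconvexity of linear joint chance constraints with arbitrarily dependent elliptical rows

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C25, 52A40

**Keywords:** Linear joint chance constraints; Elliptical distributions; Arbitrary dependence; Eventual convexity

**Abstract.** We study $K$ linear joint chance constraints whose rows are elliptical with continuous marginals, and we assume nothing about the dependence between the rows. Nonconvexity is measured by the factor by which the violation probability can exceed its budget on the convex hull of the feasibility set. For centered rows with proportional scale matrices, this factor is $O(\log K/\log\log K)$ for all generators, dimensions and probability levels. For general scale matrices and rows with finite means, it is $O(\sqrt K)$ above an explicit level, with a constant depending on marginal tail and location parameters. Examples with normal rows attain both orders. In sufficiently high dimension, each order is attained by a single matrix at every level close to one. In particular, eventual convexity can fail for large $K$.

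## 1. Introduction

The object of this paper is the feasibility set

$$S(p)=\{x\in Q:\ \mathbb P(Vx\le D)\ge p\},$$

where $Q\subset\mathbb R^n$ is closed and convex, $D\in\mathbb R^K$, $p\in(0,1)$, and $V=[v_1,\dots,v_K]^\top$ is a random matrix with elliptical rows.

The convexity theory of chance constraints goes back to Prékopa [1]. For one elliptical row, $S(p)$ is convex when $p>1/2$; see Henrion [2]. Henrion and Strugarek [3] proved convexity at high levels, known as eventual convexity, for independent normal rows. They later used copulas for separable constraints [4]. Van Ackooij and Malick [5] treated constraints driven by one elliptical vector. Cheng et al. [6] allowed dependent elliptical rows, provided that the copula of $Vx$ is Archimedean and does not vary with $x$.

Nguyen, Lisser and Liu [7] let this copula vary. They proved eventual convexity when it is a Gumbel–Hougaard copula whose parameter $\kappa(x)$ satisfies a Hessian inequality, and they proposed studying other families. Zhang and Lisser [8] improved the thresholds and allowed $Q$ to contain the origin.

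We determine how much of the conclusion of [7] survives when the hypotheses on the copula are removed. Set

$$\rho(x)=\mathbb P(Vx\not\le D),\qquad \varepsilon=1-p,\qquad \Delta(p)=\frac1\varepsilon\sup_{x\in\operatorname{Conv}S(p)}\rho(x),$$

with $\Delta(p)=0$ if $S(p)$ is empty. We call $\Delta(p)$ the *convexity gap*. The set $S(p)$ is convex exactly when $\Delta(p)\le1$.

More generally, some convex set lies between $S(1-\varepsilon)$ and $S(1-\alpha\varepsilon)$ exactly when $\alpha\ge\Delta(p)$. The gap therefore limits every convex safe approximation in the sense of Nemirovski and Shapiro [9], tractable or not. To our knowledge, the bounds in the literature that allow arbitrary dependence are $K$ for $p>1/2$, from Bonferroni's inequality, and $n+1$, from Carathéodory's theorem.

Our results are as follows.

- In contrast with [6–8], we allow any dependence. For centered rows with proportional scale matrices, we prove $\Delta(p)=O(\log K/\log\log K)$ at every level and without moment conditions (Theorem 1).
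- For general scale matrices and finite means, we replace the Bonferroni factor $K$ by $O(\sqrt K)$ above an explicit level. The constant depends only on marginal tail and location parameters (Theorem 2).
- We construct matrices with centered normal rows that attain both orders (Theorem 3). They satisfy the marginal hypothesis of [7] at high levels. For large $K$, the theorem of [7] thus cannot be extended to all dependence structures, even up to a bounded loss in risk.

For centered normal rows, this gives the worst gap up to absolute constants, simultaneously in $K\ge3$, $n$ and $p$ (Corollary 1):

| Covariance matrices | Order of the worst gap |
|---|---|
| Proportional | $\min\{\log K/\log\log K,\ n,\ 1/\varepsilon\}$ |
| Arbitrary | $\min\{\sqrt K,\ n,\ 1/\varepsilon\}$ |

Section 2 collects standard tools. Section 3 states two covering lemmas, which are proved in the appendices. Section 4 contains the main theorems and the examples, and Section 5 concludes.

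## 2. Basic concepts and preliminary results

**Definition 1.** A random vector is *spherical* if its law is invariant under orthogonal maps.

The following assumption is in force throughout.

**Assumption 1.** For each $i$, $v_i=\mu_i+\Sigma_i^{1/2}Z_i$, where $\Sigma_i$ is positive definite and $Z_i$ is spherical. The first coordinate $\xi_i$ of $Z_i$ has a continuous distribution function $F_i$.

The laws of the $Z_i$ may differ, and their joint law is arbitrary. We write $M_i=\|\Sigma_i^{-1/2}\mu_i\|$. The standard normal law on any Euclidean space is denoted by $\gamma$. In dimension one, its density is $\varphi$ and its distribution function is $\Phi$.

**Proposition 1** (Grünbaum [10]). *A closed half-space containing the centroid of a bounded convex set of positive volume contains at least a fraction $1/e$ of that volume.*

**Proposition 2** (see [11]). *Let $Z$ be spherical in $\mathbb R^n$, $n\ge3$. Given $\|Z\|=R>0$, the projection of $Z$ on a subspace of dimension $n-2$ is uniform on the centered ball of radius $R$ in that subspace.*

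**Definition 2.** The *relative entropy* of a law $\nu=f\gamma$ is $H(\nu)=\int\log f\,d\nu\ge0$.

**Proposition 3** (see [12]). *If $\phi$ is nonnegative or $\nu$-integrable, then*

$$\int\phi\,d\nu\le H(\nu)+\log\int e^\phi\,d\gamma. \tag{1}$$

*Moreover, the relative entropy of a pair $(X,X')$ equals that of $X$ plus the mean relative entropy of the conditional law of $X'$ given $X$.*

### 2.1. Reduction to an affine subspace

**Lemma 1.** *Let $x_0\in\operatorname{Conv}S(p)$, and let $N$ be a subspace of codimension $q$. Then $x_0$ is a finite convex combination $\sum_j\lambda_jx_j$ of points such that*

$$x_j\in\operatorname{Conv}S(p),\qquad x_j-x_0\in N,\qquad \rho(x_j)\le(q+1)\varepsilon .$$

*In particular, $\Delta(p)\le n+1$.*

**Proof.** Write $x_0$ as a convex combination of finitely many points $u_l\in S(p)$. The probability vectors $\alpha$ with $\sum_l\alpha_lu_l-x_0\in N$ form a polytope defined by nonnegativity and $q+1$ equations. Each vertex has at most $q+1$ nonzero entries.

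Let the $x_j$ be the points corresponding to the vertices. Their convex hull contains $x_0$. A row violated at a convex combination is violated at one of the combined points, so $\rho(x_j)\le(q+1)\varepsilon$. The last claim is the case $N=\{0\}$. □

## 3. Covering lemmas for half-spaces

Rado's centerpoint theorem [13] implies that, if finitely many closed half-spaces cover $\mathbb R^d$, then one of them has probability at least $1/(d+1)$. The next lemma concerns half-spaces through the origin. It replaces $d$ by $L/\log L$, where $L$ measures the distance from the normal law.

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. Let $Y$ be a random vector with law $f\gamma$, where $\int f^2d\gamma\le e^L$ and $L\ge2$. If $0$ lies in the convex hull of finitely many vectors $y_j$, then*

$$\max_j\mathbb P(Y^\top y_j\ge0)\ge c\,\frac{\log L}{L}.$$

**Proof.** See Appendix A. □

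That proof combines an entropy increment argument with a regularized form of the normalization of Tyler [14] and Forster [15].

The second lemma samples half-spaces at random, as in Maurey's empirical method [16]. Define the nondecreasing function

$$\chi(s)=(3s-2)\mathbf 1_{\{s>1\}}.$$

**Lemma 3.** *Let $\pi$ be the uniform law on a centered ball in $\mathbb R^d$, $d\ge2$, and let $t>0$. Let $w_0=\sum_{j\ge1}\alpha_jw_j$ be a finite convex combination of vectors of norm at most $1/t$, and put $H_j=\{z:w_j^\top z>1\}$. Let $\lambda$ be a probability vector with $\alpha_j\le\Lambda\lambda_j$ for all $j$. If $j_1,\dots,j_k$ are independent with law $\lambda$, where $k\ge0$, then*

$$\mathbb E\,\pi\big(H_0\setminus(H_{j_1}\cup\dots\cup H_{j_k})\big)\le\frac{e^2\Lambda}{k+1}\int\chi(z_1/t)\,d\pi(z).$$

**Proof.** See Appendix B. □

## 4. Convexity gap of the feasibility set $S(p)$

**Theorem 1.** *Let $K\ge3$, and suppose that $\Sigma_1,\dots,\Sigma_K$ are proportional. The following bounds hold for all $n$, $Q$, $D$ and $p$, with an absolute constant $C$.*

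*(i) If the $\mu_i$ span a space of dimension $r\ge0$, then*
$$\Delta(p)\le C(r+1)\frac{\log K}{\log\log K}.$$

*(ii) If each $Z_i$ is standard normal, then for arbitrary means*
$$\Delta(p)\le \frac{CL}{\log L},\qquad L=2\log K+\max_iM_i^2 .$$

**Proof.** After a linear change of the decision variable, $v_i=\mu_i+\sigma_iZ_i$ with $\sigma_i>0$. Fix $x_0\in\operatorname{Conv}S(p)$ with $\rho(x_0)>0$, and let $A_i=\{v_i^\top x_0>D_i\}$.

Take $N=\{x_0,\mu_1,\dots,\mu_K\}^\perp$ in case (i) and $N=x_0^\perp$ in case (ii). Its codimension $q$ is at most $r+1$ and at most $1$, respectively. Apply Lemma 1 and put $y_j=x_j-x_0\in N$. If $N=\{0\}$, then $\rho(x_0)\le(q+1)\varepsilon$, which suffices. Otherwise we define random vectors $Y_i$ in $N$.

In case (i), the projection of $Z_i$ on $N$ is almost surely nonzero. By invariance under the orthogonal maps of $N$, its direction is uniform and independent of $Z_i^\top x_0$. Multiply this direction by an independent chi variable with $\dim N$ degrees of freedom. The result $Y_i$ has law $\gamma$.

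In case (ii), let $Y_i$ be the projection of $Z_i+\mu_i/\sigma_i$ on $N$. Its density $f_i$ with respect to $\gamma$ satisfies $\int f_i^2d\gamma\le e^{M_i^2}$.

In both cases $Y_i$ is independent of $A_i$, and $v_i^\top y_j$ has the same sign as $Y_i^\top y_j$. Hence

$$\text{row } i \text{ is violated at } x_j \text{ on the event } A_i\cap\{Y_i^\top y_j\ge0\}. \tag{2}$$

On $\bigcup_iA_i$, let $I$ be the first index for which $A_I$ occurs. Let $Y$ have the conditional law of $Y_I$ given this union. For every Borel set $B$,

$$\mathbb P(Y\in B)\le\sum_i\frac{\mathbb P(A_i)}{\rho(x_0)}\,\mathbb P(Y_i\in B)\le\sum_i\mathbb P(Y_i\in B).$$

By the triangle inequality in $L^2(\gamma)$, Lemma 2 applies to $Y$. We may take $L=2\log K$ in case (i), and the stated $L$ in case (ii). Since $\sum_j\lambda_jy_j=0$, Lemma 2 and (2) give an index $j$ such that

$$(q+1)\varepsilon\ge\rho(x_j)\ge\rho(x_0)\,\mathbb P(Y^\top y_j\ge0)\ge c\,\rho(x_0)\frac{\log L}{L}.$$

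Both bounds follow. □

**Theorem 2.** *Suppose that $\mathbb E|\xi_i|<\infty$ for all $i$, and that $p>\max_iF_i(M_i)$. Define*

$$t_i=\min\{t:F_i(t)\ge p\},\qquad \Lambda_i=\frac{t_i+M_i}{t_i-M_i},\qquad \eta_i=\frac{\mathbb E[\xi_i-t_i\mid\xi_i>t_i]}{t_i}.$$

*Then, for arbitrary scale matrices,*

$$\Delta(p)\le10\sqrt\Gamma,\qquad \Gamma=\sum_{i=1}^K\Lambda_i(1+3\eta_i).$$

**Proof.** The hypothesis gives $t_i>M_i$. By Lemma 1 we may assume $n\ge4$. We may also assume that $S(p)$ contains a nonzero point.

Put $d_i(x)=D_i-\mu_i^\top x$. Each point of $S(p)$ satisfies the individual constraints

$$t_i\|\Sigma_i^{1/2}x\|\le d_i(x). \tag{3}$$

These constraints are convex, so they hold on $\operatorname{Conv}S(p)$. On that set, $|\mu_i^\top x|\le(M_i/t_i)d_i(x)$, and therefore

$$(1-M_i/t_i)\,d_i(x)\le D_i\le(1+M_i/t_i)\,d_i(x).$$

Evaluating at a nonzero feasible point shows that $D_i>0$. Thus $d_i$ is positive on $\operatorname{Conv}S(p)$, and the ratio of any two of its values there is at most $\Lambda_i$.

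Fix $x_0\in\operatorname{Conv}S(p)$ and a subspace $N\ni x_0$ of dimension $n-2$. Lemma 1 gives $x_0=\sum_j\lambda_jx_j$ with $x_j\in N\cap\operatorname{Conv}S(p)$ and $\rho(x_j)\le3\varepsilon$. Set

$$w_{ij}=\frac{\Sigma_i^{1/2}x_j}{d_i(x_j)},\qquad \alpha_{ij}=\lambda_j\frac{d_i(x_j)}{d_i(x_0)}\le\Lambda_i\lambda_j .$$

Then $w_{i0}=\sum_j\alpha_{ij}w_{ij}$ is a convex combination in $\Sigma_i^{1/2}N$, and $\|w_{ij}\|\le1/t_i$ by (3). Row $i$ is violated at $x_j$ exactly when $w_{ij}^\top Z_i>1$.

Draw $j_1,\dots,j_k$ independently with law $\lambda$, and independently of $V$. Condition on $\|Z_i\|$, apply Proposition 2 and Lemma 3, and integrate. The probability that row $i$ is violated at $x_0$ but at none of the sampled points is at most

$$\frac{e^2\Lambda_i}{k+1}\,\mathbb E\chi(\xi_i/t_i)=\frac{e^2\Lambda_i(1+3\eta_i)}{k+1}\,\varepsilon .$$

The probability of a violation at some sampled point is at most $3k\varepsilon$. Consequently,

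$$\rho(x_0)/\varepsilon\le3k+\frac{e^2\Gamma}{k+1}.$$

For $k=\lfloor e\sqrt{\Gamma/3}\rfloor$, the right-hand side is at most $2e\sqrt{3\Gamma}<10\sqrt\Gamma$. □

**Remark 1.** For normal rows, $\eta_i\le t_i^{-2}$. If they are centered, Theorem 2 gives $\Delta(p)\le20\sqrt K$ for $p\ge\Phi(1)$. The same bound holds at lower levels, since there $\Delta(p)\le1/\varepsilon<7$.

### 4.1. Examples attaining the bounds

**Theorem 3.** *Let $m\ge2$ be an integer and $D=(1,\dots,1)^\top$. Consider either of the following classes of $K\times n$ random matrices.*

- *Class I: $K\ge m^{4m}$, and every row is standard normal.*
- *Class II: $K\ge4m^2$, and every row is centered normal with positive definite covariance.*

*Then the following statements hold.*

*(a) For every $n\ge m$ and $p\in[1-1/m,1)$, there are a matrix in the class and a simplex $Q$ with $0\notin Q$ such that $\Delta(p)\ge m/11$.*

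*(b) There are $n$, $p_0<1$ and a single matrix in the class such that, with $Q=\mathbb R^n$,*
$$\Delta(p)\ge m/48\qquad\text{for every } p\in(p_0,1).$$
*In Class II, the covariance matrices can be chosen arbitrarily close to the identity.*

The examples use a coupling in which the rows visit a prescribed set one at a time and otherwise share their noise.

**Lemma 4.** *Let $\nu$ be a law on $\mathbb R^n$, let $K\ge2$, and suppose that $0<\nu(T)\le1/K$. There are vectors $Z_1,\dots,Z_K$, each with law $\nu$, such that for all Borel sets $A_i$,*

$$\sum_i\nu(A_i\cap T)\le\mathbb P(\exists i:Z_i\in A_i)\le\sum_i\nu(A_i\cap T)+\frac K{K-1}\,\nu\Big(\bigcup_iA_i\Big).$$

**Proof.** Take independent $Y\sim\nu(\cdot\mid T)$, $Y'\sim\nu(\cdot\mid T^c)$ and $I\in\{0,\dots,K\}$, with $\mathbb P(I=i)=\nu(T)$ for $i\ge1$. Put $Z_i=Y$ if $I=i$, and $Z_i=Y'$ otherwise. Then $Z_i$ has law $\nu$.

The events $\{I=i,\ Y\in A_i\}$ are disjoint and have probabilities $\nu(A_i\cap T)$. Outside them, $Z_i\in A_i$ requires $Y'\in\bigcup_iA_i$. □

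**Proof of Theorem 3.** Let $K_0=m^{4m}$ in Class I and $K_0=4m^2$ in Class II, so that $K_0\ge16$. Rows can be repeated and independent standard normal columns can be appended. We therefore start with $K_0$ rows in $\mathbb R^m$.

Choose the vertices $y_1,\dots,y_m\in e_1^\perp$ of a regular simplex with

$$\sum_ly_l=0,\qquad y_j^\top y_l=\delta_{jl}-1/m .$$

Write $z=z_1e_1+z'$ with $z'\perp e_1$. For $t\ge1$, put

$$a=t(z_1-t),\qquad b=\varphi(t)/t,\qquad x_0=e_1/t .$$

Under $\gamma$, the variable $a$ is independent of $z'$ and has density

$$b\,e^{-a-a^2/(2t^2)}\le b\,e^{-a}. \tag{4}$$

In each class, row $i$ will be a linear image of a standard normal vector $Z_i$. Let $A_i(x)$ be the set of values of $Z_i$ for which this row is violated at $x$. We construct points $x_1,\dots,x_m$ with mean $x_0$ and a set $T\subset\{0<a<1/(2m)\}$ with three properties.

- **(P1)** $A_i(x_0)=\{a>0\}$ for all $i$, and $K_0\gamma(T)=mb$.
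- **(P2)** $\sum_i\gamma(A_i(x_l)\cap T)\le b$ for every $l\ge1$.
- **(P3)** $\bigcup_iA_i(x_l)\subset\{a>-\zeta_l\}$ for every $l\ge1$. Here $\zeta_l$ is a function of $z'$ that does not depend on $t$, and $\int e^{\zeta_l}d\gamma\le9$.

**Class I.** Take $v_i=Z_i$ and $x_l=x_0+y_l/t^2$. Then $A_i(x_l)=\{a+y_l^\top z>0\}$, so (P3) holds with $\zeta_l=y_l^\top z$. Consider the disjoint sets

$$U_j=\Big\{0<a<\frac1{2m},\ \|z'-y_j\|<\frac1{2m}\Big\}.$$

The ball in this definition contains a cube of side $m^{-3/2}$, and $\|z'\|^2\le2$ on that ball. By (4),

$$\gamma(U_j)\ge\frac b{2e^2m}(2\pi m^3)^{-(m-1)/2}\ge b\,m^{-3m-2}\ge b/K_0 .$$

Let $T$ consist of one subset of each $U_j$ of measure exactly $b/K_0$. This gives (P1). On $U_j$, for $l\ne j$,

$$a+y_l^\top z<\frac1{2m}-\frac1m+\frac1{2m}=0 .$$

Hence $A_i(x_l)\cap T\subset U_l\cap T$, which gives (P2).

**Class II.** Split the rows into $m$ groups of size $4m$. Let $\sigma>0$ satisfy $\sigma t\ge4m^{3/2}$. For $i$ in group $j$, set

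$$v_i=B_j^\top Z_i,\qquad B_j=\mathrm{Id}+\sigma e_1y_j^\top. \tag{5}$$

Each $B_j$ has determinant one. Take $x_l=x_0+y_l/(\sigma t^3)$. With $\delta=\delta_{jl}-1/m$, the set $A_i(x_l)$ is given by

$$a+\delta\Big(1+\frac a{t^2}\Big)+\frac{y_l^\top z}{\sigma t}>0. \tag{6}$$

We have $\delta\le1$, $1+\delta/t^2\ge1/2$ and $\sigma t\ge10$. Thus (6) implies $a>-\zeta_l$, where $\zeta_l=2+|y_l^\top z|/5$. Since $\int e^{\zeta_l}d\gamma\le2e^{2.02}\Phi(0.2)<9$, (P3) holds.

By (4) and Markov's inequality, the set

$$\{0<a<1/(2m),\ \|z'\|\le2\sqrt m\}$$

has measure at least $\frac b{2m}e^{-9/32}\cdot\frac34>\frac b{4m}$. Let $T$ be a subset of measure $b/(4m)$. This gives (P1). On $T$ and for $j\ne l$, the left-hand side of (6) is less than $\frac1{2m}-\frac1m+\frac1{2m}=0$. Only the $4m$ rows of group $l$ contribute to the sum in (P2), so (P2) holds.

**Proof of (a).** Choose $t$ with $b=\varepsilon/11$. Then $t\ge1$ and $mb\le1$. Couple the $Z_i$ by Lemma 4. By (4) and (P3), $\gamma(\bigcup_iA_i(x_l))\le9b$. Therefore

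$$\rho(x_l)\le b+\tfrac{16}{15}\cdot9b<11b\quad(l\ge1),\qquad \rho(x_0)\ge mb. \tag{7}$$

Take $Q=\operatorname{Conv}\{x_1,\dots,x_m\}$. It avoids the origin because it lies in the hyperplane $e_1^\top x=1/t$.

**Proof of (b).** In Class II, fix any $\sigma>0$. For integers $s\ge1$, let

$$t_s=\sqrt{2s},\qquad b_s=\varphi(t_s)/t_s .$$

Then $1/4\le b_{s+1}/b_s\le1/e$. Choose $s_0$ such that $m\sum_{s\ge s_0}b_s\le1$ and, in Class II, $\sigma t_{s_0}\ge4m^{3/2}$. For $s\ge s_0$, let $T_s$ be the set constructed above with $t=t_s$. It lies in $\{t_s<z_1<t_{s+1}\}$.

Fix an integer $d\ge2$ and a residue class modulo $d$. Apply Lemma 4 to the union of the $T_s$ over all $s\ge s_0$ in this class. Fix one such $s$, and take the points $x_l$ and the variable $a$ associated with $t_s$. The other sets add two terms to the upper bound in (7).

The sets with larger index add at most

$$m\sum_{k\ge1}b_{s+kd}\le \frac{mb_s}{e^d-1}.$$

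On the sets with smaller index, $a<t_s(t_{s-d+1}-t_s)\le1-d$. By (4) and (P3), these sets add at most

$$K_0b_s\int_{\{\zeta_l>d-1\}}e^{\zeta_l}\,d\gamma .$$

Choose $d$, independently of $s$, so that the two terms sum to at most $b_s$. For every $s\ge s_0$ in the residue class, we then have

$$\rho(x_l)\le12b_s\quad(l\ge1),\qquad\rho(x_0)\ge mb_s. \tag{8}$$

Construct one matrix for each residue class, independently, and place the $d$ matrices side by side. The resulting $K_0\times md$ matrix belongs to the required class. In Class II, its row covariances are block diagonal with blocks $B_j^\top B_j$, and these tend to the identity as $\sigma\to0$.

Decisions supported on the appropriate block satisfy (8) for every $s\ge s_0$. For every sufficiently small $\varepsilon$, there is $s\ge s_0$ with $12b_s\le\varepsilon<48b_s$. Hence $\Delta(1-\varepsilon)\ge m/48$. □

**Remark 2.** The rows in Theorem 3 satisfy Assumption 2 of [7] whenever $p>\Phi(\sqrt2)$. In part (a), $Q$ is bounded and bounded away from the origin, as required in [7]. In part (b), $Q$ must reach the origin, because otherwise $S(p)$ is empty for $p$ close to one.

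**Corollary 1.** *Fix $K\ge3$, $n\ge1$ and $p\in(0,1)$. The supremum of $\Delta(p)$ over all $Q$, $D$ and all matrices with centered normal rows is within absolute constant factors of*
$$\min\{\sqrt K,\ n,\ 1/\varepsilon\}.$$
*If the covariances are required to be proportional, it is within absolute constant factors of*
$$\min\{\log K/\log\log K,\ n,\ 1/\varepsilon\}.$$

**Proof.** The upper bounds follow from Remark 1, Theorem 1, Lemma 1 and $\rho\le1$.

For the lower bounds, take the largest $m$ allowed in Theorem 3(a). The largest $m$ with $m^{4m}\le K$ has order $\log K/\log\log K$. If no $m\ge2$ is allowed, the stated minimum is bounded by an absolute constant. In that case, $K$ identical copies of one standard normal row, with $D_i=1$ and $Q=\mathbb R^n$, give $\Delta(p)\ge1/2$. □

### 4.2. The hypotheses of Theorem 2

Neither hypothesis can be dropped if the order $\sqrt K$ is to hold uniformly in $p$.

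**Example 1 (the threshold).** Let $n=K$ and $p=\Phi(t)$ with $t>0$. Take independent normal rows with $\mu_i=-te_i$ and $D_i=\tau>0$. Let $\Sigma_i$ be diagonal, with $i$th entry $1$ and all other entries $\tau^4$. Then $p=F_i(M_i)$ for every $i$. For small $\tau$,

$$\rho(e_j)\le\Phi(-t-\tau)+(K-1)\Phi(-1/\tau)\le\varepsilon .$$

At the barycenter of the $e_j$, the violation probability tends to $1-p^K$ as $\tau\to0$. With $Q=\mathbb R^n$, this gives $\liminf_{\tau\to0}\Delta(p)\ge(1-p^K)/(1-p)$. The last quantity tends to $K$ as $p\to1$.

**Example 2 (infinite means).** Let the $Z_i$ be spherical Student vectors in $\mathbb R^m$ with $\beta\in(0,1)$ degrees of freedom, and let $2\le m\le1/\varepsilon$. Choose $t$ with $b:=\mathbb P(\xi_i>t)=\varepsilon/4$. The marginal density $f$ is such that $s^{\beta+1}f(s)$ increases for $s>0$. Hence $\mathbb P(\xi_i>mt)\ge m^{-\beta}b$.

Use the rows (5), with $m$ groups of size $k=\lceil m^\beta\rceil$ and with $D_i=1$. Couple them by Lemma 4, using a set $T\subset\{z_1>mt\}$ of probability $b/k$. The points $x_l=e_1/(mt)+y_l/(\sigma t)$ satisfy $B_jx_l\to\delta_{jl}e_1/t$ as $\sigma\to\infty$. Thus $\limsup_{\sigma\to\infty}\rho(x_l)\le3b$, while $\rho\ge mb$ at their barycenter. For large $\sigma$ and $Q=\mathbb R^m$,

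$$\Delta(p)\ge m/4\ge\tfrac14(K/2)^{1/(1+\beta)} .$$

This exponent exceeds $1/2$.

## 5. Conclusion

Elliptical rows alone do not guarantee eventual convexity, but they limit the nonconvexity under any dependence. For centered normal rows, in high dimension and at high levels, the worst gap has order $\log K/\log\log K$ with proportional covariances and order $\sqrt K$ in general. Arbitrarily small departures from proportionality allow the larger order at sufficiently high levels. We have not optimized the absolute constants, and the one obtained in Theorem 1 is very large.

## Appendix A. Proof of Lemma 2

The hypothesis remains true when $L$ is increased. By adjusting $c$, we may therefore assume that $L$ exceeds a large absolute constant. Put

$$\ell=\log L,\qquad\Theta=160L/\ell .$$

For a subspace $E$, let $H(E)$ be the relative entropy of the projection of $Y$ on $E$. Jensen's inequality and Proposition 3 give

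$$0\le H(E)\le\mathbb E\log f(Y)\le\log\mathbb Ef(Y)\le L .$$

**Step 1: choice of a subspace.** Start from $E=\{0\}$. Add one dimension at a time, as long as this can raise $H(E)$ by more than $\ell/40$. The final subspace has dimension

$$d\le40L/\ell=\Theta/4\le L .$$

Let $X$ be the projection of $Y$ on $E$, and let $u\perp E$ be a unit vector. By Proposition 3, the conditional law of $Y^\top u$ given $X$ has mean relative entropy at most $\ell/40$. For $g\in E$, apply (1) conditionally to the functions

$$s\mapsto s^2/4\qquad\text{and}\qquad s\mapsto\tfrac\ell8\,\mathbf 1\{|s+X^\top g|\le L^{-1/8}\}.$$

In both cases $\int e^\phi d\gamma\le2$. For large $L$, we obtain

$$\mathbb E(Y^\top u)^2\le\ell,\qquad \mathbb P\big(|Y^\top(u+g)|\le L^{-1/8}\big)\le\frac15+\frac{8\log2}\ell\le\frac14. \tag{A.1}$$

**Step 2: choice of a weight.** We find a symmetric operator $A\succeq\mathrm{Id}$ on $E$ such that $w=(L+X^\top AX)^{-1/2}$ satisfies

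$$\mathbb P(w\ge L^{-5/8})\ge\frac12,\qquad \mathbb E(wX^\top g)^2\ge\frac{g^\top A^{-1}g}\Theta\quad(g\in E). \tag{A.2}$$

If $d=0$, take $w=L^{-1/2}$. Otherwise define, for $A\succeq\mathrm{Id}$,

$$h(A)=\mathbb E\log(1+X^\top AX/L),\qquad\Psi(A)=\log\det A-\Theta h(A).$$

By (1), $\mathbb E\|X\|^2\le4L+2d\log2\le6L$. Thus $h$ is finite and continuous, and $h(\mathrm{Id})\le\log7<2$.

Let $\mathcal B$ be the centered ball of radius $\sqrt L$ in $E$, and put

$$\phi(x)=\tfrac12\log\det A-d\log(1+x^\top Ax/L).$$

A change of variables and polar integration give

$$\int e^\phi d\gamma\le(2\pi)^{-d/2}\int_E\Big(1+\frac{\|x\|^2}L\Big)^{-d}dx\le2(2\pi)^{-d/2}\operatorname{vol}(\mathcal B)\le2e^{L/2}\gamma(\mathcal B)\le e^L .$$

Hence, by (1),

$$\log\det A\le4L+2d\,h(A)\le4L+\Theta h(A)/2. \tag{A.3}$$

Suppose that $\Psi(A)\ge\Psi(\mathrm{Id})$. Since $\Psi(\mathrm{Id})\ge-2\Theta$, (A.3) yields

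$$h(A)\le8L/\Theta+4=\ell/20+4\le\ell/8. \tag{A.4}$$

By (A.3) again, $\det A$ is bounded on this superlevel set. As $A\succeq\mathrm{Id}$, the set is compact, and $\Psi$ has a maximizer $A$.

Markov's inequality and (A.4) show that $1+X^\top AX/L\le L^{1/4}$ with probability at least $1/2$. This is the first part of (A.2). The right derivative of $\Psi(A+\tau gg^\top)$ at $\tau=0$ equals

$$g^\top A^{-1}g-\Theta\,\mathbb E(wX^\top g)^2 .$$

It is nonpositive, which gives the second part.

**Step 3: choice of a half-space.** Since $0$ is in the convex hull of the $y_j$, one of them, say $y$, satisfies $\mathbb E[wY^\top y]\ge0$. If $y=0$, the lemma is trivial. Otherwise write $y=g+\beta u$, with $g\in E$, $\beta\ge0$ and $u\perp E$ a unit vector. When $\beta=0$, all terms involving $u$ are omitted.

Put $s=(g^\top A^{-1}g)^{1/2}$, rescale $y$ so that $s+\beta=1$, and let $W=wY^\top y$. The Cauchy–Schwarz inequality gives $|wX^\top g|\le s$. Therefore $|W|\le\max\{1,|Y^\top u|/\sqrt L\}$.

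Let $G$ be a standard normal variable. The Cauchy–Schwarz inequality in $L^2(\gamma)$ gives, for large $L$,

$$\mathbb E[W^2;|W|>2]\le \frac{e^{L/2}}L\Big(\mathbb E\big[G^4;|G|>2\sqrt L\big]\Big)^{1/2}\le L^{-2}. \tag{A.5}$$

We claim that $\mathbb E|W|\ge1/(10\Theta)$.

*Case 1: $\beta\le L^{-1/8}$.* By (A.1), (A.2) and $w\le L^{-1/2}$,

$$(\mathbb EW^2)^{1/2}\ge\frac s{\sqrt\Theta}-\beta\sqrt{\frac\ell L}=\frac{1-(1+\sqrt{160})\beta}{\sqrt\Theta}\ge\frac1{2\sqrt\Theta}.$$

By (A.5), $\mathbb EW^2\le2\mathbb E|W|+L^{-2}$. The claim follows for large $L$.

*Case 2: $\beta>L^{-1/8}$.* By (A.1) and (A.2), the inequalities $|Y^\top y|>\beta L^{-1/8}$ and $w\ge L^{-5/8}$ hold together with probability at least $1/4$. Hence $\mathbb E|W|\ge L^{-7/8}/4\ge1/(10\Theta)$ for large $L$.

Finally, $\mathbb EW\ge0$ and (A.5) give

$$\frac1{10\Theta}\le\mathbb E|W|\le2\,\mathbb E\max(W,0)\le4\,\mathbb P(W>0)+L^{-2}.$$

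Thus $\mathbb P(Y^\top y>0)\ge1/(50\Theta)=\ell/(8000L)$ for large $L$. □

## Appendix B. Proof of Lemma 3

**Step 1: a wedge estimate.** For every vector $w$ and every $\theta>0$, we show that

$$\pi\{z:0<w_0^\top z-1\le\theta(w^\top z-1)\}\le\theta\int\chi(w^\top z)\,d\pi(z). \tag{B.1}$$

Project $\pi$ on a plane containing $w_0$ and $w$. The image has a radially nonincreasing density, so it is a mixture of uniform laws on centered discs. Both sides of (B.1) are linear in the law. After rescaling, it suffices to treat the unit disc.

Write $z=RU$, where $U$ is the direction and $R$ has density $2r$ on $[0,1]$. Condition on $U$, and put $y_0=w_0^\top U$ and $y=w^\top U$. The event in (B.1) implies

$$0<y_0-1/R\le\theta(y-1/R)\le\theta(y-1).$$

It is empty if $y\le1$. If $y>1$, its probability is at most $2\theta(y-1)$, because $1/R$ has density at most $2$. In that case,

$$\mathbb E\chi(Ry)=\int_{1/y}^1(3ry-2)\,2r\,dr=2(y-1).$$

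Integrating over $U$ proves (B.1).

**Step 2: the effect of one half-space.** Put $b=\int\chi(z_1/t)\,d\pi$ and $B=e^2\Lambda b$. Rotation invariance and the monotonicity of $\chi$ give $\int\chi(w_j^\top z)\,d\pi\le b$ for all $j\ge0$. Since $\Lambda\ge1$, we have $\pi(H_0)\le b\le B$. We may thus assume $b>0$.

Let $P$ be a convex subset of the ball with $P\subset H_0$ and $\pi(P)>0$. Let $\bar z$ be its centroid, and write $a_j(z)=w_j^\top z-1$. Choose $j^*\ge1$ maximizing $a_j(\bar z)$. Since $\sum_j\alpha_ja_j(\bar z)=a_0(\bar z)>0$, the number

$$\theta=a_0(\bar z)/a_{j^*}(\bar z)$$

lies in $(0,1]$. The set $\{a_0\le\theta a_{j^*}\}$ contains $\bar z$, and it is either a closed half-space or the whole space. Proposition 1 and (B.1) give $\pi(P)/e\le\theta b$.

Let $J=\{j\ge1:a_j(\bar z)>0\}$. Then $\theta\le\sum_{j\in J}\alpha_j\le\Lambda\sum_{j\in J}\lambda_j$. For $j\in J$, Proposition 1 gives $\pi(P\cap H_j)\ge\pi(P)/e$. Therefore

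$$\sum_j\lambda_j\,\pi(P\cap H_j)\ge\frac\theta\Lambda\cdot\frac{\pi(P)}e\ge\frac{\pi(P)^2}B. \tag{B.2}$$

**Step 3: iteration.** Let $u_k$ be the expectation in the lemma. The set $H_0\setminus(H_{j_1}\cup\dots\cup H_{j_k})$ is convex. By (B.2) and Jensen's inequality,

$$u_{k+1}\le u_k-u_k^2/B .$$

As long as $u_{k+1}>0$, this implies $1/u_{k+1}\ge1/u_k+1/B$. Since $u_0\le B$, we obtain $u_k\le B/(k+1)$. □
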